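# An Approximator for Hybrid MKNF Knowledge Bases with at Most Two Unintended Stable Fixpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and You characterized the three-valued MKNF models of a ground nondisjunctive hybrid MKNF knowledge base as those consistent stable fixpoints of an approximator that pass a satisfiability test. We show that their approximators can have exponentially many consistent stable fixpoints that are not models, and that the same holds for every more precise approximator that keeps all models. We then define an approximator whose stable fixpoints are exactly the models, with at most two exceptions: the least and the greatest stable fixpoint. The number two is optimal. Given any pair that approximates all models, the least stable fixpoint can be made at least as precise as that pair, and the approximator is computable in polynomial time with an entailment oracle. When the ontology is presented by monotone clauses and a structural parameter, the choice width, is bounded, we also obtain the well-founded model in polynomial time whenever it exists. Sound deterministic procedures that only ask the ontology satisfiability queries about literals need exponentially many queries for this task, already at width zero.

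**Keywords:** Approximation Fixpoint Theory, Hybrid MKNF Knowledge Bases, Stable Fixpoints, Well-Founded Semantics

## 1 Introduction

Approximation fixpoint theory (AFT) derives the semantics of a nonmonotonic theory from one monotone operator on a bilattice, called an approximator (Denecker et al. 2004). For a normal logic program, the consistent stable fixpoints of this operator are the partial stable models, and the least one is the well-founded model.

Hybrid MKNF knowledge bases combine rules with a description logic ontology (Motik and Rosati 2010). Their three-valued semantics is due to Knorr et al. (2011). Here a well-founded model need not exist, and deciding whether it does is intractable even for tractable ontologies (Liu and You 2017).

Liu and You (2022) brought these knowledge bases into AFT with two approximators, $\Phi$ and a more precise $\Psi$. Their main results, Theorems 5 and 6, say that the three-valued models are the stable fixpoints that are consistent and pass an additional satisfiability test. The remaining stable fixpoints are called *unintended*. Killen and You (2023), building on Killen et al. (2023), removed some of them by increasing precision again. These refinements also enlarged the class of knowledge bases whose well-founded model is found in polynomial time. This leaves two questions. How few unintended stable fixpoints can a polynomial approximator have? And when is it guaranteed to find the well-founded model?

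We settle the first question for ground nondisjunctive knowledge bases. Our approximator $\Omega$ has at most two unintended stable fixpoints, the least and the greatest (Theorem 1). For all other stable fixpoints, both side conditions of Liu and You disappear. Moreover, $\Omega$ takes as a parameter any pair that approximates all models, such as the output of an earlier method, and its least stable fixpoint is at least as precise as that pair. The bound two is optimal, and it cannot be reached by increasing precision. On a knowledge base with $n$ models, every approximator that keeps the models and is at least as precise as $\Phi$ has at least $2^n-n-1$ unintended consistent stable fixpoints (Theorem 2).

For the second question we give a structural guarantee. Suppose the ontology is presented by monotone clauses, for example Horn clauses. For each fixed $k$ we compute in polynomial time a parameter with which $\Omega$ finds the well-founded model, whenever there is one, on all knowledge bases of *choice width* at most $k$ (Theorem 3). Choice width is bounded for stratified knowledge bases, for those of bounded treewidth, and for those that become stratified after deleting boundedly many atoms. A sound deterministic polynomial procedure that consults the ontology as $\Phi$ and $\Psi$ do cannot give this guarantee even for $k=0$ (Theorem 4).

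Sections 2 and 3 review AFT and hybrid MKNF. Section 4 defines $\Omega$ and characterizes its stable fixpoints. Section 5 treats the well-founded model, and Section 6 discusses related work.

## 2 Preliminaries

Let $A$ be a finite nonempty set. Pairs of subsets of $A$ form a complete lattice under the *precision order*: $(T,P)\le_p(T',P')$ if $T\subseteq T'$ and $P'\subseteq P$. Its least element is $(\emptyset,A)$ and its greatest is $(A,\emptyset)$. A pair is *consistent* if $T\subseteq P$ and *exact* if $T=P$.

The fixpoints of a monotone operator $f$ on a complete lattice form a complete lattice, and the least fixpoint $\mathit{lfp}(f)$ is the least $x$ with $f(x)\le x$ (Tarski 1955). Hence a pointwise larger monotone operator has a larger or equal least fixpoint.

We use AFT as generalized by Liu and You (2022). An *approximator* for $\mathcal T:2^A\to2^A$ is a $\le_p$-monotone operator $\Theta$ on pairs such that $\Theta(X,X)=(\mathcal T(X),\mathcal T(X))$ whenever $\Theta(X,X)$ is consistent. Its *stable fixpoints* are the fixpoints of the monotone operator
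$$St_\Theta(T,P)=\bigl(\mathit{lfp}(\Theta(\cdot,P)_1),\ \mathit{lfp}(\Theta(T,\cdot)_2)\bigr),$$
where both least fixpoints are taken in $2^A$.

The original theory takes them in the intervals $[\emptyset,P]$ and $[T,A]$. An approximator is *strong* if every consistent pair that is stable in this original sense is a fixpoint of $St_\Theta$. Finally, $\Theta'$ is *at least as precise as* $\Theta$ if $\Theta(T,P)\le_p\Theta'(T,P)$ for all pairs. The same inequality then holds between $St_\Theta$ and $St_{\Theta'}$.

## 3 Hybrid MKNF Knowledge Bases

### 3.1 Three-valued MKNF models

Throughout, a knowledge base $\mathcal K=(\mathcal O,\mathcal P)$ consists of an ontology with first-order translation $\pi(\mathcal O)$ and a finite nonempty set of ground rules
$$\mathbf Kh\leftarrow \mathbf Ka_1,\dots,\mathbf Ka_l,\ \mathbf{not}\,b_1,\dots,\mathbf{not}\,b_n .$$
We identify $\mathbf Ka$ with $a$, and write $hd(r)=h$, $bd^+(r)=\{a_1,\dots,a_l\}$ and $bd^-(r)=\{b_1,\dots,b_n\}$. The set $A=\mathsf{KA}(\mathcal K)$ consists of the atoms occurring in $\mathcal P$.

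Interpretations obey the standard name assumption. For $S\subseteq A$, let $\mathit{Mod}(S)$ be the set of interpretations satisfying $\mathsf{OB}_{\mathcal O,S}=\{\pi(\mathcal O)\}\cup S$. Call $S$ *satisfiable* if $\mathit{Mod}(S)\neq\emptyset$.

An *interpretation pair* $(M,N)$ consists of sets of interpretations with $\emptyset\ne N\subseteq M$. Given two such pairs $(M',N')$ and $(M,N)$, modal atoms take values in $\mathbf f<\mathbf u<\mathbf t$:

- $\mathbf K\varphi$ is $\mathbf t$ if $\varphi$ holds throughout $M'$, is $\mathbf f$ if $\varphi$ fails somewhere in $N'$, and is $\mathbf u$ otherwise.
- $\mathbf{not}\,\varphi$ is $\mathbf t$ if $\varphi$ fails somewhere in $N$, is $\mathbf f$ if $\varphi$ holds throughout $M$, and is $\mathbf u$ otherwise.

We say that $(M',N')$ *satisfies $\mathcal K$ relative to* $(M,N)$ if $\mathbf K\pi(\mathcal O)$ is $\mathbf t$ and the value of each rule head is at least the minimum value in its body (which is $\mathbf t$ for an empty body).

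The pair $(M,N)$ is a *three-valued MKNF model* if it satisfies $\mathcal K$ relative to itself and is maximal in the following sense: no other pair $(M',N')$ with $M\subseteq M'$ and $N\subseteq N'$, and with $M'=N'$ in case $M=N$, satisfies $\mathcal K$ relative to $(M,N)$. It is the *well-founded* model if $M_1\subseteq M$ and $N\subseteq N_1$ for every three-valued MKNF model $(M_1,N_1)$.

For $X,Y\subseteq A$ put
$$
\begin{aligned}
cl(X)&=\{a\in A\mid \mathsf{OB}_{\mathcal O,X}\models a\},\\
C(X,Y)&=cl(X)\cup\{hd(r)\mid r\in\mathcal P,\ bd^+(r)\subseteq X,\ bd^-(r)\cap Y=\emptyset\},\\
\Gamma(Y)&=\mathit{lfp}(C(\cdot,Y)),\qquad \mathcal T_{\mathcal K}(X)=C(X,X).
\end{aligned}
$$
The map $C$ is monotone in $X$ and antitone in $Y$, so $\Gamma$ is antitone. Each $\Gamma(Y)$ is closed under $cl$. Consequently,
$$\Gamma(Y)\text{ is satisfiable or }\Gamma(Y)=A. \tag{1}$$

The next lemma is a form of the characterization of Liu and You (2017). We include a proof for completeness.

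**Lemma 1.** *The map $(T,P)\mapsto(\mathit{Mod}(T),\mathit{Mod}(P))$ is a bijection from the pairs with*
$$T=\Gamma(P)\subseteq P=\Gamma(T),\qquad P\text{ satisfiable}, \tag{2}$$
*onto the three-valued MKNF models of $\mathcal K$. A well-founded model corresponds to a $\le_p$-least such pair.*

*Proof.* Let $t(M)$ be the set of atoms of $A$ that hold throughout $M$, so that $t(\mathit{Mod}(S))=cl(S)$. Fix an interpretation pair $(M,N)$ and put $T=t(M)\subseteq P=t(N)$.

A rule is satisfied exactly when a true body gives a true head and a nonfalse body gives a nonfalse head. Thus $(M',N')$ satisfies $\mathcal K$ relative to $(M,N)$ iff
$$M'\subseteq \mathit{Mod}(\emptyset),\qquad C(t(M'),P)\subseteq t(M'),\qquad C(t(N'),T)\subseteq t(N'). \tag{3}$$
Put $M^*=\mathit{Mod}(\Gamma(P))$ and $N^*=\mathit{Mod}(\Gamma(T))$. Condition (3) implies $M'\subseteq M^*$ and $N'\subseteq N^*$.

If $(M,N)$ is a model, then $M\subseteq M^*$ and $\emptyset\neq N\subseteq N^*\subseteq M^*$. The pair $(M^*,N^*)$ satisfies (3), and $M^*=N^*$ if $M=N$. Maximality gives $(M,N)=(M^*,N^*)$, and applying $t$ gives (2).

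Conversely, assume (2) and let $(M,N)=(\mathit{Mod}(T),\mathit{Mod}(P))$. Then $t(M)=T$, $t(N)=P$ and $(M,N)=(M^*,N^*)$. This pair satisfies (3) and contains every pair that does, so it is a model. The last claim holds because $\mathit{Mod}$ and $t$ reverse inclusions. ∎

From now on, a *model* is a pair satisfying (2). A pair is *sound* if it lies $\le_p$-below every model. An approximator is *model-preserving* if every model is one of its stable fixpoints. Its least stable fixpoint is then sound, and is the well-founded model if it is a model at all. A stable fixpoint that is not a model is *unintended*.

### 3.2 The previous approximators

The first approximator of Liu and You (2022) is given by $\Phi(T,P)_1=C(T,P)$ and
$$\Phi(T,P)_2=cl(P)\cup\{hd(r)\mid r\in\mathcal P,\ bd^+(r)\subseteq P,\ bd^-(r)\cap T=\emptyset,\ \mathsf{OB}_{\mathcal O,T}\not\models\neg hd(r)\}.$$
Their second approximator $\Psi$ blocks further rule heads in the second component, by unit propagation on positive rules. For both, they prove that the models are the consistent stable fixpoints $(T,P)$ for which $\Gamma(T)$ is satisfiable.

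## 4 An Approximator with at Most Two Unintended Stable Fixpoints

Blocking a rule head hides a conflict, so a pair that violates the rule may remain stable. We take the opposite approach. When a conflict arises among the possibly true atoms, the upper bound is reset to one fixed set. All conflicts of this kind then lead to the same pair.

Fix a sound pair $(L,U)$. The choice $(\emptyset,A)$ is always available. Define the antitone maps
$$\Gamma_L(Y)=\mathit{lfp}\bigl(L\cup C(\cdot,Y)\bigr),\qquad \Gamma^U(Y)=\mathit{lfp}\bigl(U\cap C(\cdot,Y)\bigr).$$
Then $\Gamma^U(Y)\subseteq\Gamma(Y)\subseteq\Gamma_L(Y)$. The first inclusion is an equality if $\Gamma(Y)\subseteq U$, because the two iterations from $\emptyset$ coincide. The second is an equality if $L\subseteq\Gamma(Y)$, because $\Gamma(Y)$ is then a fixpoint of $L\cup C(\cdot,Y)$.

Call $T$ *safe* if $\Gamma(T)\subseteq U$ and $L\subseteq\Gamma(\Gamma(T))$. We also use two tests on a pair $(T,P)$:
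$$\text{(t1)}\quad \Gamma_L(P)\subseteq P,\qquad\qquad \text{(t2)}\quad T\subseteq\Gamma^U(T).$$

**Definition 1.** The operator $\Omega=\Omega_{\mathcal K}^{L,U}$ is given by
$$
\Omega(T,P)_1=\begin{cases}L\cup C(T,P)&\text{if (t1) holds},\\ A&\text{if (t1) fails},\end{cases}
$$
$$
\Omega(T,P)_2=\begin{cases}
U&\text{if (t2) holds, $T$ is not safe, and } P\not\subseteq T,\\
U\cap C(P,T)&\text{if (t2) holds, and $T$ is safe or } P\subseteq T,\\
\emptyset&\text{if (t2) fails}.
\end{cases}
$$

Intuitively, the two tests send inconsistent pairs to $(A,\emptyset)$. The reset to $U$ prevents new stable fixpoints from arising merely because $L$ is assumed true and $A\setminus U$ false.

**Proposition 1.** *$\Omega$ is a strong approximator for $\mathcal T_{\mathcal K}$. Given $(L,U)$ and an oracle for $cl$, both $\Omega$ and its least stable fixpoint are computable in polynomial time.*

*Proof.* Let $(T,P)\le_p(T',P')$. If (t1) holds for $P'$, it holds for $P$, since $\Gamma_L(P)\subseteq\Gamma_L(P')\subseteq P'\subseteq P$. This gives monotonicity of the first component.

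Likewise, if (t2) holds for $T'$, it holds for $T$. If $T$ is safe then so is $T'$, and $P\subseteq T$ implies $P'\subseteq T'$. So the case of $\Omega(\cdot,\cdot)_2$ that applies to $(T',P')$ is listed no earlier than the case that applies to $(T,P)$. The listed values decrease, and $C(P',T')\subseteq C(P,T)$. Hence $\Omega$ is $\le_p$-monotone.

The first case of the second component never applies to an exact pair. Therefore $\Omega(X,X)_2\subseteq\mathcal T_{\mathcal K}(X)\subseteq\Omega(X,X)_1$, and the three sets are equal when $\Omega(X,X)$ is consistent.

Now let a consistent pair $(T,P)$ be stable in the original sense, and put $(T',P')=St_\Omega(T,P)$. Then $T'\subseteq T$ and $P'\subseteq P$. Since $T'$ is a fixpoint in $[\emptyset,P]$, we get $T'=T$. If (t2) fails, then $P=\emptyset=P'$. Otherwise $P'\supseteq\Gamma^U(T)\supseteq T$, so $P'$ is a fixpoint in $[T,A]$, and $P'=P$. Thus $\Omega$ is strong.

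Each inner least fixpoint takes at most $|A|+1$ iterations, and the least stable fixpoint takes at most $2|A|+1$ applications of $St_\Omega$. ∎

We can now state the main result.

**Theorem 1.** *Let $\mathcal K$ be a ground nondisjunctive hybrid MKNF knowledge base, let $(L,U)$ be a sound pair, and let $\Omega=\Omega^{L,U}_{\mathcal K}$.*

1. *Every model of $\mathcal K$ is a stable fixpoint of $\Omega$.*
2. *Every stable fixpoint of $\Omega$, other than the least one and $(A,\emptyset)$, is a model of $\mathcal K$.*
3. *Every stable fixpoint of $\Omega$ is at least as precise as $(\Gamma_L(U),U)$, and hence as $(L,U)$.*

For example, $(L,U)$ may be the least stable fixpoint of $\Psi$, or the pair computed by the approximator of Killen and You (2023). By parts 1 and 3, $\Omega$ then finds the well-founded model whenever that method does. Several methods can be combined, since the join of sound pairs is sound.

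*Proof.* (1) Let $(T,P)$ be a model. By soundness, $L\subseteq T=\Gamma(P)$ and $\Gamma(T)=P\subseteq U$. So $T$ is safe, $\Gamma_L(P)=T$, and $\Gamma^U(T)=P$. Both tests hold because $T\subseteq P$. Hence $St_\Omega(T,P)=(\Gamma_L(P),\Gamma^U(T))=(T,P)$.

(3) A stable fixpoint $(T,P)$ has $P\subseteq U$, and therefore $T\supseteq\Gamma_L(P)\supseteq\Gamma_L(U)\supseteq L$.

(2) Let $(T,P)\neq(A,\emptyset)$ be a stable fixpoint. At least one test holds, since otherwise $St_\Omega(T,P)=(A,\emptyset)$. If (t1) holds, then $T=\Gamma_L(P)\subseteq P$. If (t2) holds, then $T\subseteq\Gamma^U(T)\subseteq P$. So the pair is consistent.

It follows that both tests hold. Indeed, failure of (t1) would give $T=A$, hence $P=A$, for which (t1) holds. Failure of (t2) would give $P=\emptyset$, hence $T=\emptyset$, for which (t2) holds. In particular, $T=\Gamma_L(P)$.

If $P=U$, then $(T,P)=(\Gamma_L(U),U)$, which is the least stable fixpoint by part 3. So assume $P\subsetneq U$. Since $P=\Omega(T,P)_2\ne U$, one of the following cases applies.

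- *$T$ is safe.* Then $\Omega(T,\cdot)_2=U\cap C(\cdot,T)$, so $P=\Gamma^U(T)=\Gamma(T)$. Safety now gives $L\subseteq\Gamma(P)$, and so $T=\Gamma_L(P)=\Gamma(P)$.
- *$P\subseteq T$.* Then $P=T$, and $T\subseteq\Gamma^U(T)\subseteq\Gamma(T)\subseteq\Gamma_L(T)=T$.

In both cases $T=\Gamma(P)\subseteq P=\Gamma(T)$. As $P\ne A$, it is satisfiable by (1). Thus $(T,P)$ is a model. ∎

Theorem 1 compares least stable fixpoints. It does not say that $\Omega$ is at least as precise as $\Phi$ on every pair. The next result shows that this would be incompatible with part 2, and that neither exception in part 2 can be removed.

**Theorem 2.** *For each $n\ge2$ there is a knowledge base with $2n+1$ atoms, ontology $\neg f$, and exactly $n$ models, for which the following hold.*

1. *Every model-preserving approximator has at least two unintended stable fixpoints.*
2. *Every model-preserving approximator that is at least as precise as $\Phi$ has at least $2^n-n-1$ unintended consistent stable fixpoints.*

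*Proof.* For $1\le i,j\le n$ with $i\ne j$, take the rules
$$a_i\leftarrow\mathbf{not}\,b_i.\qquad b_i\leftarrow\mathbf{not}\,a_i.\qquad f\leftarrow a_i,a_j.\qquad f\leftarrow b_1,\dots,b_n.$$
Let $E_i=\{a_i\}\cup\{b_j\mid j\neq i\}$. Each $(E_i,E_i)$ satisfies (2).

Conversely, a model $(T,P)$ has $f\notin P$. So $P$ omits some $b_i$, which forces $a_i\in T$. For $j\ne i$ we then get $a_j\notin P$, and hence $b_j\in T$. Thus $T=P=E_i$.

The $n$ models are pairwise incomparable. So the least and greatest stable fixpoints of a model-preserving approximator are distinct and unintended. This proves part 1.

For $J\subseteq\{1,\dots,n\}$ with $|J|\ge2$, the $\le_p$-meet of the models $(E_i,E_i)$ with $i\in J$ is
$$\mu_J=\bigl(\{b_j\mid j\notin J\},\ \{b_1,\dots,b_n\}\cup\{a_i\mid i\in J\}\bigr).$$
These $2^n-n-1$ pairs are distinct and consistent, and none is a model.

We have $St_\Phi(\mu_J)=\mu_J$. The first component derives exactly the $b_j$ with $j\notin J$. The second derives all $b_j$ and the $a_i$ with $i\in J$, while the rules for $f$ are blocked.

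Now let $\Theta$ be as in part 2. For every $i\in J$,
$$\mu_J=St_\Phi(\mu_J)\le_p St_\Theta(\mu_J)\le_p St_\Theta(E_i,E_i)=(E_i,E_i).$$
Taking the meet over $i\in J$ gives $St_\Theta(\mu_J)=\mu_J$. ∎

The last argument applies to any monotone operator on pairs that fixes the models and is at least as precise as $St_\Phi$. Letting such a revision step consult the atoms already found false therefore does not avoid the lower bound.

## 5 Computing the Well-Founded Semantics

Whether the least stable fixpoint of $\Omega$ is a model depends on $(L,U)$. We now construct sound pairs $(\emptyset,U_k)$ that give a guarantee on structurally defined classes.

### 5.1 Presentations and choice width

Let $B\supseteq A$ be a finite set of atoms. A *monotone clause* $c$ has a body $bd^+(c)\subseteq B$ and an upward closed family of subsets of that body, given by a membership test. A set $X\subseteq B$ *enables* $c$ if $X\cap bd^+(c)$ belongs to the family. A clause either has a head $hd(c)\in B$ or is a *constraint*.

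For a finite set $H$ of clauses and $S\subseteq A$, let $H(S)$ be the least superset of $S$ that contains the heads of all clauses it enables.

**Definition 2.** $H$ is a *presentation* of $\mathcal O$ if, for every $S\subseteq A$, the set $S$ is satisfiable iff $H(S)$ enables no constraint, and in that case $H(S)\cap A=cl(S)$.

A propositional Horn ontology is its own presentation. If a fixed Datalog program computes atomic consequences and detects unsatisfiability, grounding it gives a presentation of polynomial size. An arbitrary ontology has a presentation whose tests are oracle calls: one clause for each $a\in A$ tests entailment of $a$, and one constraint tests unsatisfiability. This last presentation exposes no structure.

Fix a presentation $H$ and let $Q=\mathcal P\cup H$. Members of $Q$ with a head are called *rules*. Clauses have empty negative bodies, and $X$ enables $r\in\mathcal P$ if $bd^+(r)\subseteq X$.

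Let $G(Y)$ be the least subset of $B$ that contains the head of every rule $r$ that it enables and that has $bd^-(r)\cap Y=\emptyset$. The map $G$ is antitone, and $G(Y)=G(Y\cap A)$. A *solution* of $Q$ is a pair with $T=G(P)\subseteq P=G(T)$ such that $P$ enables no constraint.

**Lemma 2.** *The map $(T,P)\mapsto(T\cap A,P\cap A)$ is a $\le_p$-isomorphism from the solutions of $Q$ onto the models of $\mathcal K$.*

*Proof.* Let $Y\subseteq A$. If $S=\Gamma(Y)$ is satisfiable, then $H(S)\cap A=S$, so $H(S)$ is closed under the rules defining $G(Y)$. Hence $G(Y)\subseteq H(S)$. Thus $G(Y)$ enables no constraint, and $G(Y)\cap A\subseteq\Gamma(Y)$.

Conversely, suppose $G(Y)$ enables no constraint, and put $S=G(Y)\cap A$. Since $H(S)\subseteq G(Y)$, the set $S$ is satisfiable and $cl(S)=S$. Hence $C(S,Y)\subseteq S$, and $\Gamma(Y)\subseteq S$.

So $\Gamma(Y)$ is satisfiable iff $G(Y)$ enables no constraint, and then $G(Y)\cap A=\Gamma(Y)$. Applied to both components, this shows that solutions restrict to models. It also shows that each model $(T,P)$ is the restriction of the solution $(G(P),G(T))$. The two maps are monotone and mutually inverse. ∎

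The *dependency graph* has a positive arc $b\to hd(r)$ for each rule $r$ and each $b\in bd^+(r)$, and a negative arc for each $b\in bd^-(r)$. Let $R$ be the set of atoms with a path, possibly empty, to an atom of a constraint. Let $D$ be the subgraph induced by $R$.

The *core* $Q_R$ consists of the constraints and the rules with head in $R$. It mentions only atoms of $R$. Its operator $G_R$ and its solutions are defined as for $Q$, and
$$G(Y)\cap R=G_R(Y\cap R). \tag{4}$$

**Lemma 3.** *The solutions of $Q_R$ are exactly the restrictions to $R$ of the solutions of $Q$.*

*Proof.* Restrictions are solutions by (4). Given a solution $(T,P)$ of $Q_R$, consider the consistent pairs over $B$ that restrict to it. The least of them is $(T,P\cup(B\setminus R))$. By (4), the monotone map $(T',P')\mapsto(G(P'),G(T'))$ sends this set of pairs into itself. Iteration from its least element therefore reaches a solution of $Q$. ∎

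Cycles below are directed and simple. For $X\subseteq R$, a *choice component* of $D-X$ is a strongly connected component that contains both a negative arc and a cycle with an even number of negative arcs, possibly zero.

Let $\mathit{det}(X)$ consist of $X$ and all atoms of $R\setminus X$ that neither belong to a choice component of $D-X$ nor are reachable from one in $D-X$. The *scope* of a rule or constraint is the set of all its atoms. By construction, every rule with head in $\mathit{det}(X)\setminus X$ has its scope in $\mathit{det}(X)$.

The set $\mathit{det}(X)$ is computable in polynomial time. Replace positive arcs by paths of length two and negative arcs by paths of length three. Then apply to each component the polynomial algorithm of Robertson et al. (1999), which decides whether a digraph has a directed cycle of even length.

**Definition 3.** The *choice width* of $(\mathcal K,H)$ is the least $k$ for which there is a tree with a *bag* $Z_t\subseteq R$ at each node $t$, such that:

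1. every scope of $Q_R$ lies in a bag;
2. for each atom of $R$, the nodes whose bags contain it form a nonempty subtree;
3. each $Z_t$ lies in $\mathit{det}(X_t)$ for some $X_t\subseteq R$ with $|X_t|\le k$.

Taking $X_t=Z_t$ bounds the choice width by one plus the treewidth of the graph that joins atoms sharing a scope. If $D-X$ has no choice component, a single bag bounds it by $|X|$. In particular, the width is zero if $D$ is stratified or has no cycle with an even number of negative arcs.

**Example 1.** For $1\le i,j\le n$, take the Horn clauses $\neg(a_i\wedge c_j)$ and the rules
$$s\leftarrow\mathbf{not}\,s'.\quad s'\leftarrow\mathbf{not}\,s.\quad c_j\leftarrow s.\quad a_i\leftarrow\mathbf{not}\,b_i.\quad b_i\leftarrow\mathbf{not}\,a_i.$$
The treewidth is at least $n$, and there are $n+1$ choice components. Yet the choice width is at most two. Arrange the bags $\{s,s',c_1,\dots,c_n,a_i,b_i\}\subseteq\mathit{det}(\{s,a_i\})$ on a path.

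### 5.2 Labellings

Truth values that agree locally may still support each other in a circle. To exclude this, we record when and by which rule each atom is derived.

Let $m=|R|$ and fix a linear order on the rules. A *label* for $a\in R$ is either $\infty$ or a pair $(i,r)$, where $1\le i\le m$ is its *rank* and $r$ is a rule with head $a$. Pairs are ordered lexicographically, below $\infty$.

A *labelling* $\lambda$ of $Z\subseteq R$ gives each $a\in Z$ two labels, $\lambda_1(a)$ and $\lambda_2(a)$. For $j\in\{1,2\}$ and $i\geq0$, let $\lambda_j^i$ be the set of atoms whose $j$-th label has rank at most $i$. Put $\lambda_j^*=\lambda_j^m$.

For a rule $r$ with scope in $Z$, define its *offer* $o_j(r)$ as follows. If $\lambda_j^*$ enables $r$ and $bd^-(r)\cap\lambda^*_{3-j}=\emptyset$, then $o_j(r)=(i+1,r)$, where $i$ is least such that $\lambda_j^i$ enables $r$. Otherwise $o_j(r)=\infty$.

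The labelling is *admissible* if:

- $\lambda_1^*\subseteq\lambda_2^*$;
- $\lambda_2^*$ enables no constraint with scope in $Z$;
- for each $j$ and each rule $r$ with scope in $Z$, we have $\lambda_j(hd(r))\le o_j(r)$, with equality if this label names $r$.

Each condition concerns only the labels of a single atom or a single scope. Hence restrictions of admissible labellings are admissible.

Suppose all rules with head $a$ have scope in $Z$. The third condition for these rules then says exactly that $\lambda_j(a)$ is their least offer, or $\infty$ if there are no such rules. For such an $a$ and all $i\ge0$, it follows that
$$a\in\lambda_j^{i+1}\iff \lambda_j^i\text{ enables a rule $r$ with }hd(r)=a\text{ and }bd^-(r)\cap\lambda^*_{3-j}=\emptyset. \tag{5}$$

**Lemma 4.** *The solutions of $Q_R$ are exactly the pairs $(\lambda_1^*,\lambda_2^*)$ given by admissible labellings of $R$.*

*Proof.* Let $\lambda$ be admissible. By (5), the sets $\lambda_j^i$ are the stages of the iteration that computes $G_R(\lambda^*_{3-j})$. So $\lambda_j^*=G_R(\lambda^*_{3-j})$, and the first two conditions make the pair a solution.

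Conversely, let $(T,P)$ be a solution. For $a\in T$, let $\lambda_1(a)$ record the stage at which $a$ enters $G_R(P)$ and the first rule deriving it at that stage. Give the other atoms $\infty$. Define $\lambda_2$ from $G_R(T)$ in the same way. Then $(\lambda_1^*,\lambda_2^*)=(T,P)$ and every label is the least offer, so $\lambda$ is admissible. ∎

**Lemma 5.** *An admissible labelling of $\mathit{det}(X)$ is determined by its restriction to $X$. It can be computed from that restriction with polynomially many steps and clause tests.*

*Proof.* Let $\lambda$ be such a labelling. Put $Y=\mathit{det}(X)\setminus X$, $X_j=\lambda_j^*\cap X$ and $Y_j=\lambda_j^*\cap Y$.

For $S\subseteq Y$, let $g_j(S)$ be the least $W\subseteq Y$ that contains $hd(r)$ whenever $hd(r)\in Y$, the set $X_j\cup W$ enables $r$, and $bd^-(r)\cap(X_{3-j}\cup S)=\emptyset$. The maps $g_j$ are antitone and depend only on the labels of $X$.

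Equation (5) holds for all $a\in Y$. With $i=m$ it gives $g_j(Y_{3-j})\subseteq Y_j$. By induction on $i$ it gives $\lambda_j^i\cap Y\subseteq g_j(Y_{3-j})$. So $(Y_1,Y_2)$ is a fixpoint of the $\le_p$-monotone map $(S_1,S_2)\mapsto(g_1(S_2),g_2(S_1))$.

Let $(W_1,W_2)$ be the least fixpoint of this map, which is computable by iteration. Then $W_1\subseteq Y_1\subseteq Y_2\subseteq W_2$, so the sets
$$\Delta_1=Y_1\setminus W_1=g_1(Y_2)\setminus g_1(W_2),\qquad \Delta_2=W_2\setminus Y_2=g_2(W_1)\setminus g_2(Y_1)$$
are disjoint. We claim that both are empty.

Each $\Delta_j$ has the form $g_j(S)\setminus g_j(S')$ with $S\subseteq S'$ and $S'\setminus S=\Delta_{3-j}$. Let $a\in\Delta_j$, and let $r$ be a rule that first derives $a$ in the iteration for $g_j(S)$. Since $a\notin g_j(S')$, there are two possibilities.

- The negative body of $r$ meets $S'\setminus S$. Then $a$ has a negative incoming arc from $\Delta_{3-j}$.
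- The set $X_j\cup g_j(S')$ does not enable $r$. Since enabling is monotone, $a$ then has a positive incoming arc from an atom of $\Delta_j$ that is derived strictly earlier.

Choose one such arc for each atom of $\Delta_1\cup\Delta_2$. If this set is nonempty, following the arcs backwards produces a cycle in $Y$. Exactly the negative arcs switch between $\Delta_1$ and $\Delta_2$, so their number is even. It is not zero, because the chosen positive arcs increase the stage. The cycle therefore lies in a choice component of $D-X$, contrary to the definition of $Y$.

Thus $\lambda_j^*=X_j\cup W_j$. Equation (5) now determines the sets $\lambda_j^i$ by induction on $i$. These determine the offers, and the offers determine the labels on $Y$. ∎

### 5.3 Completeness for bounded choice width

For $k\ge0$, define $U_k$ by the following procedure. It does not need a decomposition.

1. For each $X\subseteq R$ with $|X|\le k$, let $V_X$ be the set of admissible labellings of $\mathit{det}(X)$.
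2. As long as possible, delete a labelling $\lambda\in V_X$ for which some $V_{X'}$ has no member agreeing with $\lambda$ on $\mathit{det}(X)\cap\mathit{det}(X')$.
3. If some $V_X$ is empty, put $S_0=\emptyset$. Otherwise put $S_0=B\setminus F$. Here $a\in F$ if, for some $X$ with $a\in\mathit{det}(X)$, all remaining $\lambda\in V_X$ have $\lambda_2(a)=\infty$.
4. Iterate $S_{i+1}=S_i\cap G(G(S_i))$ to its limit $S_\infty$, and return $U_k=S_\infty\cap A$.

**Theorem 3.** *Let $H$ be a presentation of the ontology of $\mathcal K$, and let $s=|B|+|Q|$. The pair $(\emptyset,U_k)$ is sound and is computable with $s^{O(k+1)}$ steps and clause tests.*

*Suppose further that $(\mathcal K,H)$ has choice width at most $k$, and let $(L,U)$ be any sound pair with $U\subseteq U_k$. Then the least stable fixpoint of $\Omega^{L,U}_{\mathcal K}$*

1. *is the well-founded model of $\mathcal K$ whenever that model exists, and*
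2. *equals $(A,\emptyset)$ iff $\mathcal K$ has no model.*

Thus, at width at most $k$, checking (2) on this one pair decides whether a well-founded model exists. Theorem 1 applies at every width.

*Proof.* There are at most $(m+1)^k$ sets $X$, each with at most $(m|Q|+1)^{2k}$ labellings. For each labelling, compute the candidate extension of Lemma 5 and keep it if it is admissible. This produces the sets $V_X$. The other steps are polynomial in $s$ and in the total size of these sets.

*Soundness.* Let $(T,P)$ be a solution of $Q$. By Lemmas 3 and 4, some admissible labelling of $R$ has $\lambda_2^*=P\cap R$. Its restrictions to the sets $\mathit{det}(X)$ agree with one another, so none is ever deleted. Hence $P\subseteq S_0$. Since $P=G(G(P))$, induction gives $P\subseteq S_\infty$. Soundness follows from Lemma 2.

*Gluing.* Now fix a decomposition as in Definition 3, and suppose that no $V_X$ is empty after step 2. Take any node $t$ and any remaining $\lambda\in V_{X_t}$, and root the tree at $t$. By step 2, we can choose for each child $u$ a remaining member of $V_{X_u}$ that agrees with the labelling chosen for its parent.

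Restrict each chosen labelling to its bag. The bags containing a given atom form a subtree, so these restrictions combine into one labelling of $R$. It is admissible because every scope lies in a bag, and it agrees with $\lambda$ on $Z_t$. By Lemmas 4 and 3, $Q$ has a solution.

For $a\in R\setminus F$, we may start with $a\in Z_t$ and $\lambda_2(a)\ne\infty$. Therefore
$$\text{each }a\in R\setminus F\text{ lies in the second component of some solution of }Q. \tag{6}$$

*Part 1.* By Lemma 2, $Q$ has a least solution $(T_w,P_w)$, and so no $V_X$ is empty. The second component of every solution is contained in $P_w$. Together with (6) and $P_w\subseteq S_0$, this gives $S_0=P_w\cup(B\setminus R)$.

By (4), $G(G(S_0))\cap R=P_w\cap R$, so $G(G(S_0))\subseteq S_0$. Monotonicity gives $S_{i+1}=G(G(S_i))$ for all $i$. Hence $S_\infty=G(G(S_\infty))$ and $P_w\subseteq S_\infty\subseteq S_0$.

It follows that $G(S_\infty)\subseteq T_w\subseteq S_\infty$. Also, $S_\infty$ agrees with $P_w$ on $R$, so it enables no constraint. Thus $(G(S_\infty),S_\infty)$ is a solution, which forces $S_\infty=P_w$.

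Since $(L,U)$ is sound and $U\subseteq U_k$, we get $U=P_w\cap A$. The well-founded model is therefore $(\Gamma(U),U)$. By parts 1 and 3 of Theorem 1, it is the least stable fixpoint.

*Part 2.* If a model exists, the least stable fixpoint lies below it and is consistent, so it is not $(A,\emptyset)$.

If no model exists, the gluing argument shows that some $V_X$ is empty. Then $U=\emptyset$, and a consistent stable fixpoint would have to be $(\emptyset,\emptyset)$. Part 3 of Theorem 1 would give $\Gamma(\emptyset)=\emptyset$, making this pair a model by (1). So every stable fixpoint is inconsistent. By the proof of Theorem 1, the only such stable fixpoint is $(A,\emptyset)$. ∎

### 5.4 The limits of entailment queries

A *query procedure* is a deterministic algorithm that receives $\mathcal P$ and returns a pair. It learns about $\mathcal O$ only by asking whether $\{\pi(\mathcal O)\}\cup\Lambda$ is satisfiable, for sets $\Lambda$ of literals over $A$. Such queries include the tests $\mathsf{OB}_{\mathcal O,S}\models a$ and $\mathsf{OB}_{\mathcal O,S}\models\neg a$. Computing the least stable fixpoint of $\Phi$ or $\Psi$ is thus a query procedure with polynomially many queries.

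**Theorem 4.** *For each $n\geq1$ there is a knowledge base $\mathcal K_n$ with $4n+1$ atoms, a propositional Horn ontology, choice width zero, and a well-founded model, with the following property. Suppose a query procedure returns a sound pair for every knowledge base with a propositional Horn ontology. If it returns the well-founded model of $\mathcal K_n$, then it asks at least $2^n$ queries on $\mathcal K_n$.*

In contrast, Theorem 3 with $k=0$ finds this model in polynomial time from the clauses of the ontology.

*Proof.* Let $\mathcal O=\bigwedge_{i=1}^n\neg(x_i\wedge y_i)$, and for $1\le i\le n$ take the rules
$$x_i\leftarrow\mathbf{not}\,p_i.\qquad y_i\leftarrow\mathbf{not}\,q_i.\qquad p_i\leftarrow\mathbf{not}\,z.\qquad q_i\leftarrow\mathbf{not}\,z.$$
With $\mathcal O$ as its own presentation, the dependency graph is acyclic, so the width is zero.

Let $E$ be the set of all $p_i$ and $q_i$. The pair $(E,E)$ satisfies (2). Since $cl(S)=S$ for satisfiable $S$, every model $(T,P)$ has $z\notin P$. Hence $E\subseteq T$, and then $P=\Gamma(T)\subseteq E$. So $(E,E)$ is the only model.

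For $J\subseteq\{1,\dots,n\}$, put
$$S_J=\{x_i\mid i\in J\}\cup\{y_i\mid i\notin J\},\qquad E_J=S_J\cup\{z\}\cup\{p_i\mid i\notin J\}\cup\{q_i\mid i\in J\}.$$
Obtain $\mathcal O_J$ from $\mathcal O$ by adding the Horn clauses $(\bigwedge S_J)\supset e$ for $e\in E_J\setminus S_J$. The rules not blocked by $E_J$ derive $S_J$, whose closure under $\mathcal O_J$ is the satisfiable set $E_J$. So $(E_J,E_J)$ is a model of $(\mathcal O_J,\mathcal P)$, and $(E,E)$ is not sound for this knowledge base.

A query $\Lambda$ distinguishes $\mathcal O$ from at most one $\mathcal O_J$. If $\Lambda$ is unsatisfiable with $\mathcal O$, it is unsatisfiable with every $\mathcal O_J$. Otherwise, the assignment making exactly the positive literals of $\Lambda$ true satisfies $\mathcal O$ and $\Lambda$. This assignment contains at most one $S_J$, and it satisfies $\mathcal O_{J'}$ for every other $J'$.

With fewer than $2^n$ queries, some $\mathcal O_J$ therefore gives the same answers as $\mathcal O$. The procedure then returns $(E,E)$ on $(\mathcal O_J,\mathcal P)$, contradicting soundness. ∎

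## 6 Summary, Related Work and Remarks

For ground nondisjunctive knowledge bases, the side conditions in the characterization of Liu and You (2022) can be confined to the two extreme stable fixpoints. This takes polynomial time with an entailment oracle and loses no sound information supplied in advance. Their nonsymmetric version of AFT is essential here. The stable fixpoints of a symmetric approximator are closed under swapping components, so each nonexact model would produce an unintended one.

The closest earlier work is that of Killen and You (2023), who reduce the number of unintended stable fixpoints with approximators on a lattice of quadruples. They build on the well-founded operators of Ji et al. (2017) and Killen et al. (2023). Our approximator stays on the ordinary bilattice and attains the optimal worst-case number. Raveendran Nair Sheela et al. (2026) compute well-founded models for an extension with classical negation, and resort to guess-and-check when propagation fails. Theorem 3 avoids guessing at bounded choice width. Some restriction is to be expected, in view of the intractability result of Liu and You (2017).

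Section 5 adapts several known ideas. Ivanov et al. (2013) translate ontologies into rules for MKNF reasoning, and Motik and Rosati (2010) study stratified knowledge bases. Our labels are a two-sided form of level numberings (Janhunen 2004). The cycle argument in Lemma 5 follows those for programs without even cycles (You and Yuan 1994; Lin and Zhao 2004). Deleting a few atoms to reach such a program is the backdoor approach of Fichte and Szeider (2015), and Dvořák et al. (2022) combine backdoors with treewidth in argumentation. Enforcing pairwise agreement without knowing a decomposition follows Chen and Dalmau (2005). Darwiche (2020) uses functional dependencies to go below treewidth in probabilistic inference.

Two questions remain. We do not know whether the time $s^{O(k+1)}$ in Theorem 3 can be improved to $f(k)\,s^{O(1)}$ by another procedure. Our proofs also rely on the least fixpoints $\Gamma(Y)$, and so leave the case of disjunctive rules open.
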